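\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Three sharp exponents for reduced basis approximation of piecewise constant diffusion in dimension three and higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study reduced bases for the Dirichlet problem $-\nabla\cdot(a_y\nabla u)=f$ on a Lipschitz polyhedron in $\R^d$, $d\geq3$. The parameters $y_1,\ldots,y_J$ are the values of a scalar coefficient of bounded contrast on the cells of a fixed polyhedral partition. The known general error bound for $n$ basis functions is $C\exp(-cn^{1/(J-1)})$. We prove that $n$ snapshots give the error $C\exp(-cn^{1/k}/\log n)$, where the constants depend on the problem but $k$ does not depend on $J$: (1) $k=d-1$ if $f$ is piecewise analytic; (2) $k=2d-3$ for any given $f\in H^{-1}$; and (3) $k=2d-2$ if the same snapshot parameters and weights must serve all $f$. For a cube divided into $m^d$ equal cubes, $m\geq3$, we prove lower bounds $\exp(-Cn^{1/k})$ for the Kolmogorov widths with the same three values of $k$. They hold for $f=1$, for a dense set of $f\in H^{-1}$, and for the family of inverse operators, respectively. In three dimensions the optimal exponents are therefore $1/2$, $1/3$ and $1/4$. The factor $\log n$ between the upper and lower bounds is left open.
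\end{abstract}

\noindent\textbf{Key words.} Parametric PDE, Reduced Basis Method, Kolmogorov Width, Thermal Block, Green's Function, Edge and Vertex Singularities

\section{Parametric Diffusion: introduction and preliminaries}\label{sec:intro}
Heat conduction in a body made of several homogeneous materials is a standard test case for the Reduced Basis Method (RBM), known as the thermal block, see, e.g., \cite{RHP}. The problem reads
\begin{equation}\label{pde}
\A(y)u_y:=-\nabla\cdot(a_y\nabla u_y)=f\ \text{ in }\Omega,\qquad u_y|_{\partial\Omega}=0,\qquad a_y=\sum_{j=1}^Jy_j1_{\Omega_j}.
\end{equation}
Throughout, $d\geq3$ and $\Omega\subset\R^d$ is a bounded Lipschitz polyhedron, partitioned into open convex polytopes $\Omega_1,\ldots,\Omega_J$ called cells. Nonconvex polyhedral subdomains can be subdivided. The skeleton is $\Gamma=\bigcup_j\partial\Omega_j$, and $y$ ranges over $Y=[K^{-1},K]^J$ with a fixed $K>1$. We equip $V=H_0^1(\Omega)$ with the norm $\|\nabla v\|_{L_2}$ and write $V'=H^{-1}(\Omega)$. Constants $c,C>0$ may depend on the partition and on $K$, but not on $n$ or $y$.

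The best accuracy with which an $n$-dimensional space can approximate a subset $\M$ of a normed space is the Kolmogorov width
\[
d_n(\M)=\inf_{\dim X\leq n}\ \sup_{v\in\M}\dist(v,X).
\]
The sets of interest are the solution manifold and the family of inverses,
\[
\M_f=\{u_y: y\in Y\}\subset V,\qquad \mathcal{R}=\{\A(y)^{-1}: y\in Y\}\subset\mathcal{L}(V',V).
\]

Our starting point is the work of Li, Zikatanov and Zuo \cite{LZZ} on fractional diffusion, which reduces the shifted family $\A+t\mathcal{I}$ in two ways. The first is a formula $\A^{-s}\approx\sum_ic_i(\A+t_i\mathcal{I})^{-1}$, whose nodes and weights do not depend on $f$. The second is a reduced basis adapted to $f$, spanned by the search directions of one run of the Preconditioned Conjugate Gradient (PCG) method. With an exact inverse as preconditioner, they prove that this basis converges exponentially, with a bound involving $f$ only through $\|f\|_{H^{-1}}$. They also propose carrying the method over to parametrized diffusion coefficients, and they analyze the case $J=2$ in \cite{LZZ2}.

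For a single parameter in a compact interval, convergence is exponential whether $f$ is smooth, rough, or not known in advance. We show that for many materials these three situations have three different rates. With $k$ as in Table \ref{tab}, the main results are
\begin{equation}\label{main}
\exp\big(-Cn^{1/k}\big)\ \leq\ d_n\ \leq\ C\exp\big(-cn^{1/k}/\log n\big),\qquad n\geq2.
\end{equation}
The upper bounds hold for every partition and are attained by snapshots (Theorem \ref{thm:upper}). The lower bounds hold for $(0,m)^d$ divided into unit cubes, for every $m\geq3$ and $K>1$, with the data in the last column (Theorem \ref{thm:lower}).

\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|l|}
\hline
Set & $k$ & $1/k$ for $d=3$ & Data in the lower bound\\
\hline
$\M_f$, $f$ piecewise analytic & $d-1$ & $1/2$ & $f=1$\\
$\M_f$, $f\in H^{-1}(\Omega)$ & $2d-3$ & $1/3$ & a dense set of $f$\\
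$\mathcal{R}$ & $2d-2$ & $1/4$ & (operator norm)\\
\hline
\end{tabular}
\caption{The exponents in \eqref{main} for $d\geq3$.}\label{tab}
\end{table}

In particular, the exponential rate of \cite{LZZ,LZZ2} does not extend to the $3\times3\times3$ thermal block, however the basis is generated. On the other hand, no number of materials makes the exponents worse than those in Table \ref{tab}.

\subsection{Widths for piecewise constant coefficients}
Exponential convergence of the RBM for one parameter goes back to Maday, Patera and Turinici \cite{MPT}. For $J$ parameters, polynomial expansion in $y$ gives $d_n\leq C\exp(-cn^{1/J})$, see \cite{CD}. Bachmayr and Cohen \cite{BC} improved the exponent for \eqref{pde} to $1/(J-1)$ and proved exponential decay for the planar $2\times2$ checkerboard. Their reduction of the problem to the skeleton is also used here. The bounds in \cite{CDDS}, which are uniform in the contrast for disjoint inclusions, have the exponent $1/(2J-2)$. Both general exponents tend to zero as $J$ grows, although computations show much faster decay. In the planar experiments of \cite{BC} the smoothness of $f$ had no visible effect. By \eqref{main}, it does affect the rate when $d\geq3$.

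Other known rates come from spatial regularity. In a three-dimensional polyhedron, $hp$ finite elements approximate functions with weighted analytic regularity at the rate $\exp(-cn^{1/5})$, see \cite{SS}. For one fixed rough coefficient, local solutions and Green's functions have low rank \cite{BH,BL}, and the local rate $\exp(-cn^{1/(d-1)})$ was recently proved in \cite{HMP}. Those low-rank spaces depend on the coefficient, whereas a reduced basis has to serve all coefficients. Linear combinations of inverses $\A(y^i)^{-1}$ were proposed as preconditioners in \cite{ZN}.

\subsection{Dilations and singular exponents}
The three values of $k$ count variables. A solution is determined by its trace on $\Gamma$, which has $d-1$ variables. The inverse operator is determined by the Green's function on $\Gamma\times\Gamma$, which has $2d-2$. For one fixed $f$, only the Green's functions of the tangent cones have to be approximated as operators, and their homogeneity removes one variable.

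For accuracy $e^{-L}$, each variable costs a factor $L\log L$. The reason is that a solution is analytic in $\log\log(1/r)$, where $r$ is the distance to the apex of a local cone. This substitution is familiar from double exponential approximation \cite{Sug}, and a related treatment of corner singularities appears in \cite{NT}. We obtain the analyticity by iterating the Caccioppoli inequality, a device also used in \cite{BH,BL}.

For the lower bounds we use the fact that singular exponents at intersecting interfaces depend on the conductivities (cf.~\cite{Kel}). We construct functionals whose values behave like $r_1^{\nu_1(y)}\cdots r_k^{\nu_k(y)}$, where the $k$ exponents can be varied independently. A Vandermonde matrix then bounds the widths from below.

Section \ref{sec:skeleton} treats the approximation of solutions and Green's functions on polytopes. The upper bounds are derived in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}. Open questions are collected in Section \ref{sec:con}.

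\section{Approximation on the Skeleton}\label{sec:skeleton}
Each $p\in\overline\Omega$ has a ball $B(p,R_p)$ in which the domain and the cells coincide with cones with apex $p$. Extending these cones to infinity gives the \emph{tangent problem} at $p$, with operator $\A^p(y)$ and skeleton $\Gamma^p$. Its energy space is the completion of the test functions under $\|\nabla v\|_{L_2}$. In this section and in Lemma \ref{lem:kernel}, the symbols $\Omega,\Gamma,\A,V$ may refer to \eqref{pde} or to any one of its tangent problems.

\subsection{Elliptic Estimates}
Let $\mathcal{O}$ be either $\Omega$ with the coefficient $\mathsf{A}=a_yI$, or $\Omega\times\Omega$ with the cells $\Omega_i\times\Omega_j$ and the coefficient $\mathsf{A}=\operatorname{diag}(a_y(x)I,a_y(x')I)$. A \emph{solution with source $g$} in an open set $U$ is a function $u\in H^1_{\rm loc}(U)$ that vanishes outside $\mathcal{O}$ and satisfies $-\nabla\cdot(\mathsf{A}\nabla u)=g$ in $U\cap\mathcal{O}$. Write $[v]_{q,B}=(|B|^{-1}\int_B|v|^q)^{1/q}$.

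We use the classical estimates of Caccioppoli, De Giorgi--Nash--Moser and Meyers, see \cite[Chapter 8]{GT} and \cite{Mey,Gia}. There are $\alpha\in(0,1)$ and $q_0>2$, independent of $y$, such that on concentric balls contained in $U$,
\begin{gather}
\|\nabla u\|_{L_2(B_{\rho'})}\leq C(\rho-\rho')^{-1}\|u\|_{L_2(B_\rho)}+C\rho\|g\|_{L_2(B_\rho)},\qquad\rho'<\rho,\label{cacc}\\
\|u\|_{L_\infty(B_\rho)}+\rho^\alpha|u|_{C^\alpha(B_\rho)}+\rho[\nabla u]_{q_0,B_\rho}\leq C[u]_{2,B_{2\rho}}+C\rho^2\|g\|_{L_\infty(B_{2\rho})}.\label{dgm}
\end{gather}
The inverse $\A(y)^{-1}$ has a symmetric Green's function, extended by zero, with
\begin{equation}\label{green}
0\leq G_y(x,x')\leq C|x-x'|^{2-d},
\end{equation}
see \cite{GW,HK}. Off the diagonal, $G_y$ is a source-free solution in each variable. By \eqref{cacc} and Fubini's theorem it is also a source-free solution there for $\mathcal{O}=\Omega\times\Omega$.

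\subsection{Solutions on a Polytope}
\begin{definition}\label{def:order}
A uniformly bounded family of Borel functions on a set $S$ has \emph{order $k$} if there is $C$ with the following property. For every integer $L\geq2$ there is a space $X$ of bounded Borel functions on $S$, with $\dim X\leq C(L\log L)^k$, that approximates each member of the family to within $Ce^{-L}$ in the supremum norm.
\end{definition}
After rescaling $L$, an error $Ce^{-cL}$ is equally good. Order $k$ is preserved by sums and by fixed bounded linear maps. The approximants may be discontinuous, so order $k$ on finitely many Borel sets implies order $k$ on their union. On a compact set it therefore suffices to check order $k$ near each point.

Below, $S$ is a compact convex polytope. Let $\U(S,r)$ be the set of all solutions $u$ in the open $r$-neighborhood of $S$, \emph{for all $y\in Y$}, such that $|u|\leq1$ and the source agrees on each cell with a function that is holomorphic and bounded by $1$ in the complex $r$-neighborhood of $S$. We write
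\[
(D_\tau u)(x)=u(e^{-\tau}x),\qquad E=x\cdot\nabla.
\]

\begin{lemma}\label{lem:euler}
Suppose that $\mathcal{O}$ and its cells coincide in $B_R=B(0,R)$ with cones with apex $0$.

\noindent{\rm(i)} Let $u$ be a solution in an open set $U\subset B_R$ whose source $g$ agrees on each cell with a smooth function on $U$. Then $Eu$ is a solution with source $(E+2)g$, and $(u-D_\tau u)/\tau\to Eu$ locally uniformly in $U$ as $\tau\to0$.

\noindent{\rm(ii)} There is $C_0$ such that for all $u\in\U(\{0\},R)$, $\tau>0$ and $i\geq0$,
\begin{equation}\label{deriv}
\partial_\tau^iD_\tau u\in C_0^{i+1}e^{d\tau}(1+i/\tau)^i\,\U(\{0\},R/2).
\end{equation}
\end{lemma}
\begin{proof}
The coefficient is invariant under dilation, so $D_\tau u$ is a solution with source $e^{-2\tau}D_\tau g$. The difference quotients in (i) are thus solutions. They converge to $Eu$ in $L_{2,\rm loc}$ because $u\in H^1_{\rm loc}$, and their sources converge locally uniformly. By \eqref{cacc} and \eqref{dgm}, they also converge in $H^1_{\rm loc}$ and locally uniformly. This proves (i).

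For (ii), let $\mathsf{N}_\rho(u)$ be $\|u\|_{L_2(B_\rho)}$ plus the supremum of the holomorphic pieces of the source on the complex ball of radius $\rho$. Combining \eqref{cacc} with Cauchy's estimate for $\lambda\mapsto g(\lambda z)$ gives
\[
\mathsf{N}_{e^{-s}\rho}(Eu)\leq C(1+1/s)\,\mathsf{N}_\rho(u),\qquad s>0,\quad\rho\leq R.
\]
Applying this $i$ times with $s=\tau/i$ and rescaling, we obtain
\[
\mathsf{N}_R(D_\tau E^iu)\leq e^{d\tau}\,\mathsf{N}_{e^{-\tau}R}(E^iu)\leq e^{d\tau}C^i(1+i/\tau)^i\,\mathsf{N}_R(u).
\]
Since $\partial_\tau^iD_\tau u=D_\tau(-E)^iu$ by (i), the claim follows from \eqref{dgm}.
\end{proof}

The next result shows that the order depends only on the dimension of the polytope.

\begin{proposition}\label{prop:sol}
If $\dim S\leq k$ and $r>0$, then $\U(S,r)$ has order $k$ on $S$.
\end{proposition}
\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. Take a point of $S$ as the origin, and choose $R\leq r$ as in Lemma \ref{lem:euler}. Let $Q\subset B_{R/8}$ be a closed cube centered at $0$ in which $S$ coincides with a cone. The nonzero points of $S\cap Q$ are uniquely written as
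\begin{equation}\label{cone}
e^{-\tau}\xi,\qquad\tau\geq0,\quad\xi\in S':=S\cap\partial Q.
\end{equation}
The hyperplanes bounding $Q$ do not contain $0\in S$. Hence $S'$ is a finite union of polytopes of dimension at most $k-1$, and $\U(\{0\},R/2)$ has order $k-1$ on $S'$. It suffices to approximate $u(e^{-\tau}\xi)=D_\tau u(\xi)$ for $\tau\geq1$.

For $\tau\geq L$, and at the origin, the constant $u(0)$ has error $Ce^{-\alpha L}$ by \eqref{dgm}. Cover $[1,L]$ by $O(\log L)$ intervals $I=[\tau_0,(1+\kappa)\tau_0]\cap[1,L]$, where $\kappa>0$ is a small constant. For $\tau\in I$ and $i\leq L$, \eqref{deriv} shows that
\[
\frac{(\kappa\tau_0)^i}{i!}\,\partial_\tau^iD_\tau u\in M_i\,\U(\{0\},R/2),\qquad M_i=C_0e^{dL}\frac{(2C_0\kappa L)^i}{i!}.
\]
Since $L!\geq(L/e)^L$, we can fix $\kappa$ so that $M_L\leq C_0e^{-L}$. Moreover, $M_i\leq e^{C_1L}$ for all $i$. Taylor's formula on $I$ gives
\[
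D_\tau u(\xi)=\sum_{i<L}\Big(\frac{\tau-\tau_0}{\kappa\tau_0}\Big)^iv_i(\xi)+O(e^{-L}),\qquad v_i\in e^{C_1L}\,\U(\{0\},R/2).
\]
By the induction hypothesis with $\lceil(C_1+2)L\rceil$ in place of $L$, one space of dimension $O((L\log L)^{k-1})$ approximates every $v_i$ on $S'$ to within $Ce^{-2L}$. Take its tensor product with the piecewise polynomials in $\tau$ of degree less than $L$. The resulting space has dimension $O((L\log L)^k)$ and approximates $u$ to within $Ce^{-L}$ for $1\leq\tau\leq L$.
\end{proof}

\subsection{Green's Functions on a Polytope}
Put $w(x,x')=|x-x'|^{d-2}$ and $\widehat G_y=wG_y$, with $\widehat G_y=0$ on the diagonal. This family is bounded by \eqref{green}.

\begin{proposition}\label{prop:green}
If $S\subset\R^{2d}$ and $\dim S\leq k$, then $\{\widehat G_y\}_{y\in Y}$ has order $k$ on $S$.
\end{proposition}
\begin{proof}
We again use induction on $k$. Near a point off the diagonal, the claim follows from Proposition \ref{prop:sol}. Consider a point $(p,p)\in S$ with $p\in\overline\Omega$, take $p=0$, and set $R=R_p$. For $\tau>0$,
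\[
G^\tau=e^{-(d-2)\tau}D_\tau G_y
\]
is the Green's function of the dilated problem, which agrees with the original one in $B_R$. The point sources therefore cancel in $H^\tau=(G_y-G^\tau)/\tau$. Thus $H^\tau$ is a source-free solution in each variable on all of $B_R\times B_R$.

The set $\partial B_{R/4}\times\partial B_{R/2}$ does not meet the diagonal. By Lemma \ref{lem:euler}(i), $H^\tau$ converges uniformly on this set to $H_y=(E+d-2)G_y$ as $\tau\to0$, where $E$ acts in all $2d$ variables. By \eqref{cacc}--\eqref{green}, we have $|H_y|\leq C$ there. The maximum principle, applied in one variable and then in the other, extends the convergence and the bound to $B_{R/4}\times B_{R/2}$. Hence $H_y$ extends across the diagonal to an element of $C\,\U(\{0\},R/4)$.

Choose $Q$ and $S'$ as in \eqref{cone}. Integrating $\partial_\tau G^\tau=-e^{-(d-2)\tau}D_\tau H_y$ gives
\[
\widehat G_y(e^{-\tau}\xi)=\widehat G_y(\xi)-w(\xi)\int_0^\tau e^{-(d-2)s}H_y(e^{-s}\xi)\,ds,\qquad\xi\in S'.
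\]
The first term has order $k-1$ by induction. Because $d\geq3$, the second term is a bounded linear image of $H_y|_{S\cap Q}$, which has order $k$ by Proposition \ref{prop:sol}.
\end{proof}

\section{Reduced Basis Error Bounds}\label{sec:upper}
Section \ref{sec:skeleton} provides discontinuous approximants on the skeleton. We now replace them with snapshots and convert the errors to the energy norm.

\subsection{Snapshots and Piecewise Harmonic Errors}
Given parameters $y^1,\ldots,y^n$ and weights $c_i(y)$, we denote the error in any $y$-dependent quantity $v_y$ by
\[
\delta_y[v]=v_y-\sum_{i=1}^nc_i(y)v_{y^i}.
\]
The parameters are chosen by the maximal volume principle (cf.~\cite{GoT}).

\begin{lemma}\label{lem:select}
Let finitely many families $\{v_y\}_{y\in Y}$ of order $k$ be given. For each $L\geq2$ there are $n\leq C(L\log L)^k$ parameters $y^i\in Y$ and weights $c_i:Y\to[-2,2]$ such that, for each of the families and all $y\in Y$,
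\begin{equation}\label{select}
\|\delta_y[v]\|_\infty\leq Cne^{-L},\qquad \frac1{y_j}=\sum_{i=1}^n\frac{c_i(y)}{y^i_j},\quad1\leq j\leq J.
\end{equation}
\end{lemma}
\begin{proof}
Let the vector $z(y)$ consist of the approximants from Definition \ref{def:order} and the numbers $1/y_j$. These vectors form a bounded set whose span has dimension $n\leq C(L\log L)^k$. In coordinates on this span, choose $y^1,\ldots,y^n$ so that $|\det(z(y^1),\ldots,z(y^n))|$ is at least half its supremum. Cramer's rule gives $z(y)=\sum_ic_i(y)z(y^i)$ with $|c_i(y)|\leq2$, and \eqref{select} follows.
\end{proof}

Since $-\Delta u_y=f/y_j$ in $\Omega_j$, the identities in \eqref{select} make $\delta_y[u]$ harmonic in every cell. For the bounded domain $\Omega$, let $\mathcal{P}$ be the orthogonal projection in $V$ onto the piecewise harmonic functions. On each cell, $\mathcal{P}v$ is the harmonic extension of the trace of $v$. The trace of a $W^{1,q_0}$ function lies in $H^s(\partial\Omega_j)$ for $1/2<s<1-1/q_0$. Interpolating $H^{1/2}$ between $L_2$ and $H^s$, we find $\theta\in(0,1)$ such that
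\begin{equation}\label{trace}
\|\mathcal{P}v\|_V\leq C\|v\|_{L_2(\Gamma)}^\theta\|v\|_{W^{1,q_0}(\Omega)}^{1-\theta}.
\end{equation}

The corresponding estimate for operators has to control all scales at once, since data in $V'$ give no extra regularity. We sum over the scales as in the method of sparse domination \cite{Ler}.

\begin{lemma}\label{lem:kernel}
Let $\mathcal{T}=\sum_i\gamma_i\A(y^i)^{-1}$ be a finite sum with $y^i\in Y$, $\sum_i|\gamma_i|\leq1$, and $\sum_i\gamma_i/y_j^i=0$ for all $j$. Suppose that its kernel $\K=\sum_i\gamma_iG_{y^i}$ satisfies
\begin{equation}\label{hyp}
|\K(x,x')|\leq\varepsilon|x-x'|^{2-d},\qquad x,x'\in\Gamma,\quad x\neq x'.
\end{equation}
Then $\|\mathcal{T}\|_{V'\to V}\leq C\varepsilon^\theta$, where $C,\theta>0$ depend only on the partition and on $K$.
\end{lemma}
\begin{proof}
If $\Gamma$ is empty, then $\mathcal{T}=0$. Otherwise set
\[
\varrho(x)=\dist(x,\Gamma),\qquad r(x,x')=|x-x'|+\varrho(x)+\varrho(x').
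\]
Since $\|\mathcal{T}\|\leq K$, we may assume that $\beta:=\varepsilon^{1/4}\leq1/8$.

\emph{Step 1: a pointwise bound.} In $\Omega_j$, the singular part of $G_y$ is $1/y_j$ times the Newtonian kernel. These parts cancel, so $\K$ is harmonic in each variable on $(\Omega\setminus\Gamma)^2$.

Fix $x'\in\Gamma$ and compare $\pm\K(\cdot,x')$ with $\varepsilon|\cdot-x'|^{2-d}$ in $\Omega_j\setminus\overline B(x',\rho)$. These functions are harmonic, and they vanish at infinity if the cell is unbounded. On the sphere $\partial B(x',\rho)$ they are $O(\rho^{2-d})$. The harmonic measure of the sphere, seen from a fixed point, is $O(\rho^{d-1})$, because the convex cell lies in a half-space whose boundary contains $x'$. Letting $\rho\to0$ extends \eqref{hyp} to all $x\in\Omega$.

Next fix $x\in\Omega\setminus\Gamma$ and compare $\pm\K(x,\cdot)$ in each cell with the superharmonic function $\varepsilon\max\{|x-\cdot|,\varrho(x)\}^{2-d}$. This gives $|\K|\leq C\varepsilon r^{2-d}$. Interior estimates on $B(x,\varrho(x)/4)\times B(x',\varrho(x')/4)$ then yield
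\begin{equation}\label{point}
|\mathsf{k}(x,x')|\leq\frac{C\varepsilon\,r(x,x')^{2-d}}{\varrho(x)\varrho(x')},\qquad\mathsf{k}:=\nabla_x\nabla_{x'}\K.
\end{equation}

\emph{Step 2: one scale.} For each $h\in2^{\mathbb{Z}}$, take the balls $B$ of radius $2h$ centered at a maximal $h$-separated subset of $\Gamma$. The sets
\[
\Sigma_B=\{(x,x')\in(B\cap\Omega\setminus\Gamma)^2:\ h/2<r(x,x')\leq h\}
\]
cover $(\Omega\setminus\Gamma)^2$. On the part of $\Sigma_B$ where $\varrho(x),\varrho(x')\geq\beta h$, \eqref{point} gives $|\mathsf{k}|\leq C\varepsilon^{1/2}h^{-d}$. The remaining part has measure at most $C\beta h^{2d}$, since $\Gamma$ lies in finitely many hyperplanes. On that part $|x-x'|\geq h/8$, because $r\leq2|x-x'|+2\min\{\varrho(x),\varrho(x')\}$.

For $x\notin\Gamma$, the components of $\nabla_xG_y(x,\cdot)$ are source-free solutions away from $x$. Apply \eqref{dgm} in $x'$ and then in $x$ on balls of radius $h/100$, and use \eqref{green}. We get
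\[
\iint_{(B\times B)\cap\{|x-x'|\geq h/8\}}|\nabla_x\nabla_{x'}G_y|^{q_0}\leq Ch^{2d-dq_0}.
\]
The same bound holds for $\mathsf{k}$. Fix $q\in(2,q_0)$. H\"older's inequality on the remaining part now gives, for some $\theta>0$,
\begin{equation}\label{scale}
\|\mathsf{k}\|_{L_q(\Sigma_B)}\leq C\varepsilon^\theta h^{2d/q-d}.
\end{equation}

\emph{Step 3: all scales.} For a small constant $c_0$, the set $B^\circ=\{x\in B:\varrho(x)\geq c_0h\}$ has measure at least $|B|/2$. Since $c_0h\leq\varrho<2h$ on $B^\circ$, these sets have bounded overlap over all balls and all scales. Let $\Phi,\Psi$ be smooth vector fields with compact support in $\Omega\setminus\Gamma$. Let $q'<2$ be conjugate to $q$, and let $\mathsf{M}$ be the Hardy--Littlewood maximal operator. By \eqref{scale} and the boundedness of $\mathsf{M}$ on $L_{2/q'}$,
\begin{align*}
|\langle\nabla\cdot\Phi,\mathcal{T}\nabla\cdot\Psi\rangle|
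&\leq\sum_B\iint_{\Sigma_B}|\mathsf{k}|\,|\Phi(x)|\,|\Psi(x')|
\leq C\varepsilon^\theta\sum_B|B^\circ|\,[\Phi]_{q',B}[\Psi]_{q',B}\\
&\leq C\varepsilon^\theta\int_{\R^d}(\mathsf{M}|\Phi|^{q'})^{1/q'}(\mathsf{M}|\Psi|^{q'})^{1/q'}
\leq C\varepsilon^\theta\|\Phi\|_{L_2}\|\Psi\|_{L_2}.
\end{align*}
Such fields are dense in $L_2(\Omega)^d$, and every element of $V'$ is the divergence of an $L_2$ field of the same norm. The lemma follows.
\end{proof}

\subsection{The Three Rates}
We call $f$ \emph{piecewise analytic} if each $f|_{\Omega_j}$ extends analytically to a neighborhood of $\overline{\Omega}_j$.

\begin{theorem}\label{thm:upper}
Consider \eqref{pde} with $d\geq3$, and let $n\geq2$. In each of the following cases there are $y^1,\ldots,y^n\in Y$ and weights $c_i:Y\to[-2,2]$ such that the stated bound holds for all $y\in Y$.

\noindent{\rm(a)} If $f$ is piecewise analytic, then, with constants that also depend on $f$,
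\[
\Big\|u_y-\sum_{i=1}^nc_i(y)u_{y^i}\Big\|_V\leq C\exp\big(-cn^{1/(d-1)}/\log n\big).
\]
{\rm(b)} If $f\in V'$, then, with $y^i$ and $c_i$ depending on $f$ but constants independent of $f$,
\[
\Big\|u_y-\sum_{i=1}^nc_i(y)u_{y^i}\Big\|_V\leq C\exp\big(-cn^{1/(2d-3)}/\log n\big)\|f\|_{V'}.
\]
{\rm(c)} The inverse operators satisfy
\[
\Big\|\A(y)^{-1}-\sum_{i=1}^nc_i(y)\A(y^i)^{-1}\Big\|_{V'\to V}\leq C\exp\big(-cn^{1/(2d-2)}/\log n\big).
\]
\end{theorem}
\begin{proof}
With $k$ as in Table \ref{tab}, it suffices to obtain the error $Cne^{-cL}$ from $n\leq C(L\log L)^k$ terms for each $L\geq2$.

(a) Each point of $\Gamma$ has a small cube $Q$ around it such that $u_y\in C\,\U(Q,r)$ for some $r>0$ and all $y$. Since $\Gamma$ is a finite union of polytopes of dimension $d-1$, Proposition \ref{prop:sol} shows that $\{u_y\}$ has order $d-1$ on $\Gamma$. Apply Lemma \ref{lem:select} to this family. Then $\delta_y[u]=\mathcal{P}\delta_y[u]$, and $\|\delta_y[u]\|_{W^{1,q_0}}\leq Cn$ by \eqref{dgm}. Inequality \eqref{trace} gives the result.

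(c) By Proposition \ref{prop:green}, $\{\widehat G_y\}$ has order $2d-2$ on $\Gamma\times\Gamma$. Apply Lemma \ref{lem:select} to this family, and then Lemma \ref{lem:kernel} to $\mathcal{T}=\delta_y[\A^{-1}]/(2n+1)$ with $\varepsilon=Ce^{-L}$.

(b) Let $\|f\|_{V'}=1$. Choose finitely many $p\in\overline\Omega$ and functions $\chi_p\in C_c^\infty(B(p,R_p/8))$ with $\sum_p\chi_p=1$ on $\overline\Omega$. Choose $\zeta_p\in C_c^\infty(B(p,R_p/2))$ equal to $1$ on $B(p,R_p/4)$. By the Sobolev inequality, multiplication by $\chi_p$ or $\zeta_p$ maps the energy space of the tangent problem boundedly into $V$. We may thus define
\[
u_y^p=\A(y)^{-1}(\chi_pf),\qquad\tilde u_y^p=\A^p(y)^{-1}(\chi_pf),
\]
and write
\[
u_y=v_y+\sum_p\zeta_p\tilde u_y^p,\qquad v_y=\sum_p\Big(\zeta_p(u_y^p-\tilde u_y^p)+(1-\zeta_p)u_y^p\Big).
\]
The function $u_y^p-\tilde u_y^p$ is source-free in $B(p,R_p)$, and $u_y^p$ is source-free outside $\overline B(p,R_p/8)$. By \eqref{dgm} and Proposition \ref{prop:sol}, the family $\{v_y\}$ is bounded in $W^{1,q_0}(\Omega)$ and has order $d-1\leq2d-3$ on $\Gamma$. The constants do not depend on $f$.

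The weighted Green's function $\widehat G^p_y$ of the tangent problem is invariant under dilations about $(p,p)$. Its values on $\Gamma^p\times\Gamma^p$ are therefore determined by those on $(\Gamma^p\times\Gamma^p)\cap\partial Q$, where $Q$ is a cube centered at $(p,p)$. This set is a finite union of polytopes of dimension at most $2d-3$. By Proposition \ref{prop:green}, $\{\widehat G_y^p\}$ has order $2d-3$ on all of $\Gamma^p\times\Gamma^p$.

Apply Lemma \ref{lem:select} to $\{v_y\}$ and all the $\{\widehat G^p_y\}$ together. Since $\delta_y[u]$ is piecewise harmonic,
\[
\|\delta_y[u]\|_V=\|\mathcal{P}\delta_y[u]\|_V\leq\|\mathcal{P}\delta_y[v]\|_V+C\sum_p\big\|\delta_y[(\A^p)^{-1}]\big\|.
\]
The right-hand side is at most $Cne^{-cL}$ by \eqref{trace} and Lemma \ref{lem:kernel}.
\end{proof}

By C\'ea's lemma, the Galerkin solution in the span of the snapshots also satisfies (a) and (b). The usual greedy algorithm attains these rates as well. Indeed, for a compact set in the unit ball of a Hilbert space, the weak greedy algorithm with constant $\gamma$ has error at most $\sqrt2\gamma^{-1}d_n^{1/2}$ after $2n$ steps \cite{DPW}. Since the weights are bounded, accuracy $\varepsilon$ only requires snapshots with relative error $O(\varepsilon/n)$. Each of these takes $O(\log(n/\varepsilon))$ PCG steps with the inverse Laplacian as preconditioner.

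\begin{remark}
For $(0,m)^d$ divided into $J=m^d$ unit cubes and $f=1$, the dependence on $J$ can be read off the proof of (a). Up to translation, the number of different neighborhoods of facets is bounded independently of $m$, and the norms of $u_y$ grow at most polynomially in $m$. Accuracy $\varepsilon<1$ is therefore reached with $n\leq CJ(L\log L)^{d-1}$ snapshots, where $L=\log(J/\varepsilon)$ and $C$ depends only on $d$ and $K$.
\end{remark}

\section{Lower Bounds on the Cube}\label{sec:lower}
Let $\Omega=(0,m)^d$, $m\geq3$, be divided into unit cubes, and let $P=(1,\ldots,1)$. The cubes meeting at $P$ are labeled by $\sigma=\sign(x-P)\in\{\pm1\}^d$. We give them the conductivities $1+\eta b(\sigma)$ and give all other cubes the conductivity $1$. Here $\eta>0$ is small, so that $y\in Y$, and $b$ is close to
\[
b^0(\sigma)=\sum_{i<j}\sigma_i\sigma_j.
\]

\subsection{Independent Singular Exponents}
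For $2\leq k\leq d$, define
\[
b_k^\pm(\sigma)=b(\sigma_1,\ldots,\sigma_k,\pm1,\ldots,\pm1),\qquad a_k^\pm(x)=1+\eta\,b_k^\pm(\sign x),\quad x\in\R^d.
\]
Since $a_d^+=a_d^-$, there are $2d-3$ such coefficients. For $d=3$ they describe the medium near $P$ and near the two vertical edges ending at $P$. A function $|x|^\mu\phi(x/|x|)$ solves $\nabla\cdot(a_k^\pm\nabla v)=0$ if and only if
\begin{equation}\label{eig}
\int_{\mathbb{S}^{d-1}}a_k^\pm\nabla\phi\cdot\nabla\psi=\mu(\mu+d-2)\int_{\mathbb{S}^{d-1}}a_k^\pm\phi\psi,\qquad\psi\in H^1(\mathbb{S}^{d-1}).
\end{equation}
Let $\mu_k^\pm$ be the smallest positive $\mu$ with a nonzero solution $\phi$, and let $B_1$ be the unit ball.

\begin{lemma}\label{lem:exp}
For $(\eta,b)$ near $(0,b^0)$ with $\eta>0$, each $\mu_k^\pm$ is simple and less than $1$. Its homogeneous solution, suitably normalized, tends to $x_1+\cdots+x_k$ in $H^1(B_1)$ as $(\eta,b)\to(0,b^0)$. If $\mathcal{N}$ is a neighborhood of $b^0$ and $\eta$ is small enough, the image of $\mathcal{N}$ under $b\mapsto(\mu_k^\pm)\in\R^{2d-3}$ has an interior point.
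\end{lemma}
\begin{proof}
At $\eta=0$, the first positive eigenvalue in \eqref{eig} is $d-1$, and its eigenfunctions are the coordinates $\omega_1,\ldots,\omega_d$ on the sphere. By first-order perturbation theory \cite{Kato}, its splitting is governed by the matrix
\[
\frac{\int b_k^\pm\,(\delta_{ij}-d\,\omega_i\omega_j)}{\int\omega_1^2}=-\frac{2d}{\pi}(W_k^\pm)_{ij}.
\]
Here $W_k^\pm$ has zero diagonal, and for $i\neq j$ its entry is the mean of $b_k^\pm(\sigma)\sigma_i\sigma_j$ over $\{\pm1\}^d$. At $b=b^0$, the off-diagonal entries are $1$ if $i,j\leq k$ and $0$ otherwise. The largest eigenvalue $\lambda_k^\pm(b)$ of $W_k^\pm$ then equals $k-1$. It is simple, with eigenvector $\mathbf{e}_1+\cdots+\mathbf{e}_k$. This gives the first two assertions, together with
\begin{equation}\label{expansion}
\mu_k^\pm=1-\frac{2\eta}{\pi}\lambda_k^\pm(b)+O(\eta^2),
\end{equation}
uniformly for $b$ near $b^0$.

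The gradient of $\lambda_k^\pm$ at $b^0$ is a positive multiple of the function
\[
g_k^\pm(\sigma)=\sum_{i<j\leq k}\sigma_i\sigma_j\prod_{l>k}(1\pm\sigma_l).
\]
The monomial $\sigma_1\sigma_d$ occurs only in $g_d^+=g_d^-$. For $k<d$, the monomials $\sigma_1\sigma_k$ and $\sigma_1\sigma_k\sigma_d$ occur in $g_k^\pm$ with the coefficients $1$ and $\pm1$, and they occur in no $g_{k'}^\pm$ with $k'<k$. Descending in $k$, we see that the $2d-3$ gradients are linearly independent.

Thus $b\mapsto(\lambda_k^\pm)$ has a continuous right inverse on a small closed ball, with values in $\mathcal{N}$. Compose it with $b\mapsto(\pi(1-\mu_k^\pm)/(2\eta))$. By \eqref{expansion}, the result is a continuous map that is uniformly close to the identity for small $\eta$. Its image contains a ball by Brouwer's fixed point theorem.
\end{proof}

\subsection{Functionals at Edges and Vertices}
On $H^1(B_1)/\R$ we use the dilations $D_\tau$ and the maps
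\[
(Z_k^\pm v)(x)=v(\pm\mathbf{e}_k/2+x/4),\qquad\ell(v)=\int_{B_1}\partial_1v.
\]
The map $Z_k^\pm$ takes solutions for $a_k^\pm$ with constant source to solutions for $a_{k-1}^\pm$ with constant source. For $t=(t_2,\ldots,t_d)\in\mathbb{N}^{d-1}$ and $t'=(t'_2,\ldots,t'_{d-1})\in\mathbb{N}^{d-2}$, set
\begin{align*}
\ell_t(v)&=\ell\Big(D_{t_2}(Z_3^+D_{t_3})\cdots(Z_d^+D_{t_d})\big[v(P+\cdot/8)\big]\Big),\\
\ell'_{t'}(v)&=\ell\Big(D_{t'_2}(Z_3^-D_{t'_3})\cdots(Z_{d-1}^-D_{t'_{d-1}})\big[v(P-\mathbf{e}_d/2+\cdot/4)\big]\Big).
\end{align*}
For $d=3$, the second line contains only $D_{t_2'}$. These functionals do not depend on $y$. They involve only $\nabla v$ on the disjoint balls
\[
B=B(P,1/8),\qquad B'=B(P-\mathbf{e}_d/2,1/4),
\]
respectively, and their norms are at most $Ce^{C|t|}$ and $Ce^{C|t'|}$. Write $\mu=(\mu_2^+,\ldots,\mu_d^+)$ and $\mu'=(\mu_2^-,\ldots,\mu_{d-1}^-)$.

\begin{lemma}\label{lem:probe}
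For $(\eta,b)$ as in Lemma \ref{lem:exp}, there are functionals $\Lambda$ and $R_t$ on $H^1(B)/\R$ such that
\[
\ell_t(v)=e^{-\mu\cdot t}(\Lambda+R_t)(v)
\]
for every solution $v\in H^1(B)$ with constant source. For fixed $\eta$, there are $C,\gamma>0$ such that $\|R_t\|\leq Ce^{-\gamma\min_it_i}$ for all $b$ in a fixed compact neighborhood of $b^0$. As $(\eta,b)\to(0,b^0)$, the functional $\Lambda$ converges in norm to a positive multiple of $v\mapsto\int_B(\partial_1+\cdots+\partial_d)v$.

The same holds for $\ell'_{t'}$ with $B'$, $\mu'$ and $\partial_1+\cdots+\partial_{d-1}$. We denote the corresponding functionals by $\Lambda'$ and $R'_{t'}$.
\end{lemma}
\begin{proof}
Consider one coefficient $a_k^\pm$, and write $\nu=\mu_k^\pm$. The homogeneous solutions of positive degree form a basis of the source-free solutions in $H^1(B_1)/\R$, and this basis is orthogonal in the energy inner product. On that space,
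\[
D_\tau=e^{-\nu\tau}\big(\Pi+O(e^{-\gamma\tau})\big).
\]
Here $\Pi$ is the orthogonal projection onto the solution of degree $\nu$, and $\gamma\leq1/2$ is a lower bound for the gap to the next degree.

To include constant sources, let $v_*\in H_0^1(B_1)$ be the solution with source $1$. Then $h=D_1v_*-e^{-2}v_*$ is source-free. Since $\nu<1$, for integer $\tau$ we have
\[
D_\tau v_*=e^{-2\tau}v_*+\sum_{i=0}^{\tau-1}e^{-2i}D_{\tau-1-i}h
=e^{-\nu\tau}\Big(\frac{e^\nu}{1-e^{\nu-2}}\,\Pi h+O(e^{-\gamma\tau})\Big).
\]
The function $v_*$ is orthogonal to the source-free solutions. Let $s(v)v_*$ be the orthogonal projection of $v$ onto it. On all solutions with constant source, we obtain
\[
D_\tau=e^{-\nu\tau}\big(\Pi_k^\pm+O(e^{-\gamma\tau})\big),\qquad\Pi_k^\pm v:=\Pi v+\frac{e^\nu s(v)}{1-e^{\nu-2}}\,\Pi h.
\]
Define $\Lambda$ by replacing each $D_{t_k}$ in $\ell_t$ with $\Pi_k^+$. Multiplying out the expansions bounds the remainder on solutions with constant source. The Hahn--Banach theorem extends the remainder to $R_t$.

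As $(\eta,b)\to(0,b^0)$, we have $v_*\to(1-|x|^2)/(2d)$, so $h\to0$ modulo constants. By Lemma \ref{lem:exp}, $\Pi_k^\pm$ tends to the orthogonal projection onto $x_1+\cdots+x_k$. The map $Z_k^\pm$ multiplies linear functions by $1/4$ modulo constants, and the inner products of the functions $x_1+\cdots+x_k$ are positive. This identifies the limit of $\Lambda$. The proof for $\ell'_{t'}$ is the same.
\end{proof}

\subsection{Sharpness of the Exponents}
\begin{theorem}\label{thm:lower}
Let $d\geq3$, $m\geq3$ and $K>1$, and let $\Omega=(0,m)^d$ be divided into unit cubes. The following bounds hold for all $n\geq1$.

\noindent{\rm(a)} For $f=1$, $d_n(\M_f)\geq\exp(-Cn^{1/(d-1)})$.

\noindent{\rm(b)} For each $f$ in a dense subset of $V'$, $d_n(\M_f)\geq\exp(-C_fn^{1/(2d-3)})$.

\noindent{\rm(c)} $d_n(\mathcal{R})\geq\exp(-Cn^{1/(2d-2)})$.
\end{theorem}
\begin{proof}
We begin with the step common to all three parts. Suppose that, uniformly on a set $Y_0\subset Y$,
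\begin{equation}\label{model}
F(y,t)=e^{-\nu(y)\cdot t}\big(F_0(y)+O(e^{-\gamma\min_it_i})\big),\qquad t\in\mathbb{N}^k,
\end{equation}
where $\inf|F_0|>0$ and $\nu(Y_0)\subset(0,1)^k$ has an interior point. For $N\geq2$, choose $N^k$ parameters such that the points $(e^{-\nu_i(y)})_{i\leq k}$ form an equispaced grid in a fixed box. Let $t$ range over $\{T,\ldots,T+N-1\}^k$, and let $\mathbb{F}_N$ be the square matrix of the values $F(y,t)$.

After each row is divided by $F_0(y)e^{-T\sum_i\nu_i(y)}$, this matrix is a tensor product of $k$ Vandermonde matrices plus a matrix of norm at most $CN^ke^{-\gamma T}$. The Lagrange polynomials for $N$ equispaced nodes in a fixed interval have coefficients at most $C^N$. The inverse of the tensor product therefore has norm at most $e^{CN}$. Taking $T$ to be a large fixed multiple of $N$, we get
\begin{equation}\label{smin}
\sigma_{\min}(\mathbb{F}_N)\geq e^{-C_2N}.
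\end{equation}
Suppose now that $N^k$ functionals of norm at most $e^{CN}$, applied to $N^k$ elements of a set $\M$, reproduce the entries of $\mathbb{F}_N$ to within
\[
\varepsilon_N:=\tfrac12N^{-k}e^{-C_2N}.
\]
Replacing these elements with approximations from a space of dimension less than $N^k$ makes the matrix singular. By \eqref{smin}, $d_{N^k-1}(\M)\geq e^{-CN}$. If this holds for every $N\geq2$, then
\begin{equation}\label{conclusion}
d_n(\M)\geq\exp(-Cn^{1/k}),\qquad n\geq1.
\end{equation}

In each case below, Lemma \ref{lem:probe} gives an expansion \eqref{model}, and we check that $F_0$ has a nonzero limit as $(\eta,b)\to(0,b^0)$. We then fix a small compact neighborhood $\mathcal{N}$ of $b^0$ and, after it, a small $\eta$. By Lemma \ref{lem:exp}, the parameters with $b\in\mathcal{N}$ form a suitable set $Y_0$.

(a) Take $k=d-1$ and $F(y,t)=\ell_t(u_y)$, so that $\nu=\mu$ and $F_0=\Lambda(u_y)$. The limit of $u_y$ is the solution $u\in V$ of $-\Delta u=1$. Its derivatives are harmonic, so $F_0$ tends to a positive multiple of $\sum_i\partial_iu(P)$. Let $h_s(\xi,\xi')$ be the Dirichlet heat kernel of $(0,m)$, and put $g_s=\int_0^mh_s(\cdot,\xi')\,d\xi'$. Then
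\[
u(x)=\int_0^\infty\prod_{i=1}^dg_s(x_i)\,ds.
\]
The function $g_s$ is positive and symmetric about $m/2$. It is strictly concave because $g_s''=\partial_sg_s<0$. Since $1<m/2$, we get $g_s'(1)>0$ and hence $\partial_iu(P)>0$. Now \eqref{conclusion} proves (a).

(c) Let $P^*=(m-1,\ldots,m-1)$. The Green's function of the Laplacian is $G(x,x')=\int_0^\infty\prod_ih_s(x_i,x_i')\,ds$. The symmetry $h_s(\xi,\xi')=h_s(m-\xi',m-\xi)$ gives
\[
\partial_{x_1}\partial_{x_2'}G(P,P^*)=-\int_0^\infty\big(\partial_\xi h_s(1,m-1)\big)^2h_s(1,m-1)^{d-2}\,ds<0.
\]
The inequality is strict because the first sine mode dominates for large $s$ and $\cos(\pi/m)\neq0$. Sign vectors span $\R^d$, so there are $\sigma,\sigma^*\in\{\pm1\}^d$ with
\begin{equation}\label{mixed}
(\sigma\cdot\nabla_x)(\sigma^*\cdot\nabla_{x'})G(P,P^*)\neq0.
\end{equation}
Carry out the construction of this section at both $P$ and $P^*$, with independent choices of $b$. Use local coordinates reflected according to $\sigma$ and $\sigma^*$, and mark the objects at $P^*$ with a star. The two groups of cubes overlap only if $m=3$, and then only in the central cube. In that case we multiply the conductivities around $P^*$ by a factor $1+O(\eta)$ to make the values agree. This does not change the local solutions with constant source.

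The function $\A(y)^{-1}\ell^*_{t^*}$ is source-free in $B$, and $\A(y)^{-1}(\Lambda+R_t)$ is source-free in $B^*$. Applying Lemma \ref{lem:probe} twice and using the symmetry of $\A(y)$, we get
\begin{equation}\label{bilinear}
\langle\ell_t,\A(y)^{-1}\ell^*_{t^*}\rangle=e^{-\mu\cdot t-\mu^*\cdot t^*}\big\langle\Lambda+R_t,\A(y)^{-1}(\Lambda^*+R^*_{t^*})\big\rangle.
\end{equation}
This has the form \eqref{model} with $k=2d-2$ and $\nu=(\mu,\mu^*)$. By the mean value property, $F_0$ tends to a positive multiple of \eqref{mixed}. The left-hand side of \eqref{bilinear} is a functional on $\mathcal{L}(V',V)$ of norm at most $Ce^{C(|t|+|t^*|)}$, evaluated at $\A(y)^{-1}$. Thus \eqref{conclusion} proves (c).

(b) We return to the single vertex $P$ and consider its tangent problem, which is posed on $\R^d$. Set
\[
F(y,(t,t'))=\langle\ell_t,\A^P(y)^{-1}\ell'_{t'}\rangle.
\]
As in \eqref{bilinear}, this has the form \eqref{model}, now with $k=2d-3$ and $\nu=(\mu,\mu')$. At the centers of $B$ and $B'$, the matrix $\nabla_x\nabla_{x'}|x-x'|^{2-d}$ is a positive multiple of $I-d\,\mathbf{e}_d\mathbf{e}_d^\top$. Hence $F_0$ tends to a positive multiple of
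\[
(\mathbf{e}_1+\cdots+\mathbf{e}_d)^\top(I-d\,\mathbf{e}_d\mathbf{e}_d^\top)(\mathbf{e}_1+\cdots+\mathbf{e}_{d-1})=d-1,
\]
and \eqref{smin} holds.

It remains to reproduce all the matrices $\mathbb{F}_N$ with one right-hand side. We do so by placing the sources $\ell'_{t'}$ at widely separated scales around $P$. For $0<r<1$, define
\[
(U_rg)(v)=g\big(r^{(d-2)/2}\,v(P+r(\cdot-P))\big).
\]
This is an isometry of the dual of the energy space on $\R^d$, and restriction to $V$ does not increase norms. If $g,g'$ are among the functionals $\ell_t,\ell'_{t'}$, then as $r\to0$,
\begin{equation}\label{limits}
U_rg\rightharpoonup0\ \text{ in }V',\qquad\langle U_rg,\A(y)^{-1}U_rg'\rangle\to\langle g,\A^P(y)^{-1}g'\rangle.
\end{equation}
The first limit follows from $|(U_rg)(v)|\leq C_g\|\nabla v\|_{L_2(B(P,r))}$. For the second, suppose first that $g'=\A^P(y)\varphi$ with $\varphi\in C_c^\infty(\R^d)$. For small $r$, $\A(y)^{-1}U_rg'$ is the rescaled function $\varphi$, and the two sides are equal. The general case follows by density, since both sides are bounded uniformly in $r$.

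List the pairs $(N,t')$ occurring in the matrices $\mathbb{F}_N$ as $(N_l,t'_l)$, $l=1,2,\ldots$, in order of increasing $N$. Then $l\leq N_l^{d-1}$. Given $f_0\in V'$ and $\delta>0$, put
\[
f=f_0+\sum_{l\geq1}f_l,\qquad f_l=\omega_lU_{r_l}\ell'_{t'_l},\qquad\omega_l=\frac{\delta}{l^2\|\ell'_{t'_l}\|},\qquad\psi_{t,l}=\omega_l^{-1}U_{r_l}\ell_t.
\]
Whatever the scales $r_l$, we have $\|f-f_0\|_{V'}\leq2\delta$. Moreover, $\|\psi_{t,l}\|_{V'}\leq e^{C_\delta N_l}$ for each $t$ occurring in $\mathbb{F}_{N_l}$. By \eqref{limits}, we can choose $r_1,r_2,\ldots$ successively so that, for all $l$ and all $y,t$ occurring in $\mathbb{F}_{N_l}$,
\begin{align*}
\big|\langle\psi_{t,l},\A(y)^{-1}f_l\rangle-F(y,(t,t'_l))\big|&\leq\varepsilon_{N_l}/3,\\
\big|\langle\psi_{t,l},\A(y)^{-1}(f_0+\cdots+f_{l-1})\rangle\big|&\leq\varepsilon_{N_l}/3,\\
\big|\langle\psi_{t,l},\A(y)^{-1}f_j\rangle\big|&\leq2^{-j}\varepsilon_{N_l}/3,\qquad j>l.
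\end{align*}
The first two conditions are imposed when $r_l$ is chosen, and the third when $r_j$ is chosen. Each choice thus involves finitely many conditions. Adding the three bounds shows that the numbers $\psi_{t,l}(u_y)$ reproduce the entries of $\mathbb{F}_N$ to within $\varepsilon_N$ for every $N$. Hence \eqref{conclusion} holds for $\M_f$. Since $f_0$ and $\delta$ were arbitrary, (b) is proved.
\end{proof}

Theorem \ref{thm:lower} applies to any basis of conjugate gradient directions, collected from any number of runs with any preconditioners. On the $3\times3\times3$ block, reaching accuracy $\varepsilon$ for all parameters takes at least $c\log^2(1/\varepsilon)$ directions for $f=1$ as $\varepsilon\to0$. For the right-hand sides in (b) it takes at least $c_f\log^3(1/\varepsilon)$.

\section{Conclusions}\label{sec:con}
For scalar piecewise constant diffusion of bounded contrast on a polyhedral partition in dimension $d\geq3$, reduced bases converge with an exponent that does not depend on the number of parameters. It is $1/(d-1)$ for piecewise analytic data, $1/(2d-3)$ for general data in $H^{-1}$, and $1/(2d-2)$ for formulas that serve all data. The cubic thermal block shows that none of the three can be improved.

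We have not determined whether the factor $\log n$ in \eqref{main} is necessary. For data in $L_2$, our results only place the worst-case exponent between $1/(2d-3)$ and $1/(d-1)$. The planar case, unbounded contrast, and the fractional powers $\A(y)^{-s}$ are not treated here.

\begin{thebibliography}{99}\small
\bibitem{BL} I. Babu\v{s}ka and R. Lipton, \emph{Optimal local approximation spaces for generalized finite element methods with application to multiscale problems}, Multiscale Model. Simul., 9 (2011).
\bibitem{BC} M. Bachmayr and A. Cohen, \emph{Kolmogorov widths and low-rank approximations of parametric elliptic PDEs}, Math. Comp., 86 (2017), pp.~701--724.
\bibitem{BH} M. Bebendorf and W. Hackbusch, \emph{Existence of $\mathcal{H}$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients}, Numer. Math., 95 (2003).
\bibitem{CDDS} A. Cohen, W. Dahmen, M. Dolbeault, and A. Somacal, \emph{Reduced order modeling for elliptic problems with high contrast diffusion coefficients}, arXiv:2304.10971.
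\bibitem{CD} A. Cohen and R. DeVore, \emph{Approximation of high-dimensional parametric PDEs}, Acta Numer., 24 (2015).
\bibitem{DPW} R. DeVore, G. Petrova, and P. Wojtaszczyk, \emph{Greedy algorithms for reduced bases in Banach spaces}, Constr. Approx., 37 (2013).
\bibitem{Gia} M. Giaquinta, \emph{Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems}, Princeton University Press, 1983.
\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.
\bibitem{GoT} S. A. Goreinov and E. E. Tyrtyshnikov, \emph{The maximal-volume concept in approximation by low-rank matrices}, Contemp. Math., 280 (2001).
\bibitem{GW} M. Gr\"uter and K.-O. Widman, \emph{The Green function for uniformly elliptic equations}, Manuscripta Math., 37 (1982).
\bibitem{HMP} M. Hauck, C. Ma, and D. Peterseim, \emph{Local approximation of $A$-harmonic functions and the super-localization conjecture}, arXiv:2610.25230.
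\bibitem{HK} S. Hofmann and S. Kim, \emph{The Green function estimates for strongly elliptic systems of second order}, Manuscripta Math., 124 (2007).
\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.
\bibitem{Kel} R. B. Kellogg, \emph{On the Poisson equation with intersecting interfaces}, Applicable Anal., 4 (1974/75).
\bibitem{Ler} A. K. Lerner, \emph{A simple proof of the $A_2$ conjecture}, Int. Math. Res. Not., (2013).
\bibitem{LZZ} Y. Li, L. T. Zikatanov, and C. Zuo, \emph{A reduced conjugate gradient basis method for fractional diffusion}, arXiv:2305.18038.
\bibitem{LZZ2} Y. Li, L. T. Zikatanov, and C. Zuo, \emph{Reduced Krylov basis methods for parametric partial differential equations}, arXiv:2405.07139.
\bibitem{MPT} Y. Maday, A. T. Patera, and G. Turinici, \emph{A priori convergence theory for reduced-basis approximations of single-parameter elliptic partial differential equations}, J. Sci. Comput., 17 (2002).
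\bibitem{Mey} N. G. Meyers, \emph{An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations}, Ann. Scuola Norm. Sup. Pisa, 17 (1963).
\bibitem{NT} Y. Nakatsukasa and L. N. Trefethen, \emph{Reciprocal-log approximation and planar PDE solvers}, SIAM J. Numer. Anal., 59 (2021).
\bibitem{RHP} G. Rozza, D. B. P. Huynh, and A. T. Patera, \emph{Reduced basis approximation and a posteriori error estimation for affinely parametrized elliptic coercive partial differential equations}, Arch. Comput. Methods Eng., 15 (2008).
\bibitem{SS} D. Sch\"otzau and C. Schwab, \emph{Exponential convergence for $hp$-version and spectral finite element methods for elliptic problems in polyhedra}, Math. Models Methods Appl. Sci., 25 (2015).
\bibitem{Sug} M. Sugihara, \emph{Near optimality of the sinc approximation}, Math. Comp., 72 (2003).
\bibitem{ZN} O. Zahm and A. Nouy, \emph{Interpolation of inverse operators for preconditioning parameter-dependent equations}, SIAM J. Sci. Comput., 38 (2016).
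\end{thebibliography}

\end{document}
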